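\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hypothesis}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cF{\mathcal{F}}
\def\cI{\mathcal{I}}
\def\cP{\mathcal{P}}
\def\cA{\mathcal{A}}
\def\cO{\mathcal{O}}
\def\dd{\,{\rm d}}
\def\la{\langle}
\def\ra{\rangle}
\def\ep{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Turnpike and phase transition in the optimal control of the linear stochastic heat equation with long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

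\begin{abstract}
We study the long-time optimal control of the linear stochastic heat equation with memory. The control enters together with a nonzero noise that is diagonal in the eigenbasis of the Laplacian. The control cost is quadratic. The state cost has a bounded Lipschitz gradient and need not be convex. Let the relaxation kernel be monotone, with $k_1(t)\sim ct^{-\alpha}$ and $\alpha>1$. Assume that it is convex if $c>0$, and that the equilibrium conductivity is positive if $c<0$. We prove that the stationary optimal regime is unique for every such cost if and only if $c>0$ or $\alpha>2$, and that it is then a turnpike. For every positive, convex, integrable kernel with infinite first moment, we also compute the first correction to the linear growth of the optimal cost, for a class of constant initial histories.
\end{abstract}

\begin{center}{\it MSC:} 93E20, 45K05, 60H15, 82B26.\end{center}

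\section{Introduction}

The purpose of this paper is to describe an optimally controlled heat conductor with memory over a long time horizon. On a fixed horizon, an optimal feedback was constructed by Confortola and Mastrogiacomo \cite{CM}. It depends on the whole history of the temperature. We ask whether the controlled body nevertheless settles into a single statistical regime, which is known as the turnpike property.

We consider the equation
\begin{equation}\label{eq:state}
\partial_tv=k_0\Delta v+\int_{-\infty}^tk_1(t-r)\Delta v(r)\dd r+\sqrt Q\,(\gamma+\partial_tW)
\end{equation}
in a bounded domain $\cO\subset\R^d$, with Dirichlet boundary condition and a given history $v=v_0$ for $t\le0$. The control $\gamma$ is chosen to minimize
\begin{equation}\label{eq:cost}
J_T(v_0,\gamma)=\E\int_0^T\Big(\ell(v(t))+\frac12|\gamma(t)|^2\Big)\dd t .
\end{equation}
Here $Q$ is diagonal in the eigenbasis of $\Delta$, and $\ell$ is any function on $L^2(\cO)$ with a bounded Lipschitz gradient. The minimum $V_T(v_0)$ equals $\Lambda T+o(T)$, where $\Lambda$ is the least cost per unit time of a stationary control, or \emph{regime}. Put
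\[
k_\infty=k_0+\int_0^\infty k_1,\qquad \rho(t)=\int_t^\infty k_1,\qquad R(T)=\int_0^T\rho .
\]
We say that the memory is \emph{long} if $\int_0^\infty t|k_1|=\infty$. Under the assumptions of Section \ref{sec:ass} we obtain the following results.
\begin{enumerate}
\item[$i.$] Suppose that $k_1$ is positive, convex and regularly varying with index $-\alpha<-1$, or that the memory is not long. Then the optimal regime is unique and weakly mixing. Under any control that is optimal up to $o(T)$, the law of $v(t)$ is close to the stationary law outside a set of times of measure $o(T)$ (Theorem \ref{thm:main}).
\item[$ii.$] For every positive, convex, integrable kernel, the time average of the temperature converges to one deterministic profile $\bar v$. If the memory is long and the history is a constant $x\in\sqrt Q\,H^1_0(\cO)$, then
\[
V_T(x)=\Lambda T+\big(k_\infty^{-1}\la\bar g,\bar v-x\ra+o(1)\big)R(T),
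\]
where $\bar g$ is the mean of $\nabla\ell$ in an optimal regime (Theorems \ref{thm:mean} and \ref{thm:value}).
\item[$iii.$] If $k_1$ is negative and monotone and $\liminf_{t\to\infty}t^2|k_1(t)|>0$, then a suitable double-well cost has two optimal regimes with different mean temperatures, however small the kernel is (Theorem \ref{thm:neg}).
\end{enumerate}
For kernels with a power tail this gives a complete classification (Corollary \ref{cor:iff}).

Without memory, ergodic control in infinite dimensions was solved by Fuhrman, Hu and Tessitore \cite{FHT} and by Debussche, Hu and Tessitore \cite{DHT}. Hu, Madec and Richou \cite{HMR} proved that $V_T-\Lambda T$ converges. These works rely on dissipativity or on exponential coupling estimates. A path-dependent ergodic problem is studied in \cite{LLT}, and the stochastic linear-quadratic turnpike in \cite{SWY}. For equations with memory, see \cite{BDT,Ng} on the uncontrolled long-time behaviour and \cite{BdF} on finite-horizon feedback.

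With a quadratic control cost, the optimal law is a Gibbs measure on paths, so the closest results come from one-dimensional statistical mechanics. A finite first moment of the interaction gives uniqueness \cite{Ru}. Attractive couplings $t^{-\alpha}$ with $1<\alpha\le2$ give a phase transition, on the lattice \cite{Dy,FS} and on path space \cite{OS}. Statement $iii$ adapts this mechanism. For repulsive couplings, Kerimov \cite{Ke} excluded phase transitions in a class of purely antiferromagnetic chains. Biskup, Chayes and Kivelson \cite{BCK} showed that a long-range repulsion destroys the spontaneous magnetization of an Ising ferromagnet. We borrow from them the idea that an interface can have negative energy.

The main new point is statement $i$ for long memory. It holds beyond the first-moment threshold, for all observables, and with no convexity, symmetry or smallness of $\ell$. Moreover, infinitely many modes may carry a memory of order one, so that past and future are singularly coupled across any gap (Proposition \ref{prop:sing}). The proof restarts an optimal control at Poisson times of small rate $\beta$. We show that this costs at most $C\beta$, because the divergent part of the cost has a favourable sign and dominates the errors. If there were two optimal regimes, switching between them would gain much more entropy than that. This last step is a form of the Landau--Peierls argument, see \cite{SS}.

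Unlike \cite{CM}, we do not include a reaction term or a general control cost. We also leave open whether $i$ holds for all the kernels in $ii$.

The paper is organized as follows. After the physical motivation, Section \ref{sec:ass} lists the assumptions and Section \ref{sec:ref} reformulates the problem. Section \ref{sec:restart} estimates the cost of a restart. Sections \ref{sec:uniq}, \ref{sec:value} and \ref{sec:neg} prove $i$, $ii$ and $iii$.

\subsection{Motivation}
Equation \eqref{eq:state} is the balance of energy for the heat flux
\[
q(t)=-k_0\nabla v(t)-\int_0^\infty k_1(r)\nabla v(t-r)\dd r .
\]
As discussed in \cite{CM}, both signs of $k_1$ are in use. Following Nunziato \cite{Nu}, that paper takes $k_1\ge0$, so the conductivity grows under a sustained gradient. In \cite{CN,BDT} one has $k_1\le0$.

The sign matters to a controller who is indifferent between keeping the body hot and keeping it cold. If $k_1\le0$, a temperature becomes cheaper to maintain the longer it is held, and a switch forfeits this advantage. If $k_1\ge0$, it becomes more expensive, and a switch is rewarded. Over a time $T$ the effect has size $|R(T)|$, which is unbounded exactly when the memory is long.

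\section{General assumptions}\label{sec:ass}

Let $H=L^2(\cO)$, and let $(e_j)$ be an orthonormal basis with $-\Delta e_j=\mu_je_j$ and $\mu_j\ge\mu_1>0$. Coordinates in this basis carry the index $j$. The following three hypotheses are always in force.

\begin{hypothesis}\label{hp:k}
$k_0>0$, $k_1\in L^1(\R_+)$, and one of the following holds:
\begin{itemize}
\item[(P)] $k_1$ is nonnegative, nonincreasing and convex;
\item[(N)] $-k_1$ is nonnegative and nonincreasing, and $k_\infty>0$.
\end{itemize}
\end{hypothesis}

\begin{hypothesis}\label{hp:Q}
$W$ is a cylindrical Wiener process on $H$. The operator $Q\ne0$ is bounded, $Qe_j=\lambda_je_j$ with $\lambda_j\ge0$, and $\sum_j\lambda_j/\mu_j<\infty$.
\end{hypothesis}

\begin{hypothesis}\label{hp:l}
The function $\ell:H\to\R$ is differentiable, $|\nabla\ell|\le L$, and $\nabla\ell$ is $L$-Lipschitz. The history $v_0:(-\infty,0]\to H$ is bounded and measurable.
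\end{hypothesis}

\begin{rem}
Case (P) contains all the $3$-monotone kernels of \cite{CM}, including those that are singular at the origin. Hypothesis \ref{hp:Q} allows finite-rank noise, and space-time white noise when $d=1$. Hypothesis \ref{hp:l} allows $\ell(v)=\int_\cO\ell_0(v(\xi))\dd\xi$ with $\ell_0'$ bounded and Lipschitz.
\end{rem}

\begin{rem}\label{rem:b}
A hat denotes the Laplace transform, and we put $b=k_0+\hat k_1$. Then $\re b(z)\ge\min(k_0,k_\infty)>0$ for $\re z\ge0$; in case (P) this is P\'olya's criterion. By monotonicity, $tk_1(t)$ vanishes at $0$ and at $\infty$, and its total variation is at most $2\|k_1\|_1$.
\end{rem}

For the uniqueness theorem we need one more condition.

\begin{hypothesis}\label{hp:reg}
Either $\int_0^\infty t|k_1|<\infty$, or (P) holds and $k_1$ is regularly varying at infinity with index $-\alpha$, where $1<\alpha\le2$.
\end{hypothesis}

Constants $C,c>0$ never depend on $j$. Functions on $\R_+$ are extended by zero, and $\check f(t)=f(-t)$.

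\section{Statement and reformulation of the problem}\label{sec:ref}

\subsection{The scalar resolvent family}
Let $s_j$ be the scalar resolvent, defined by $\hat s_j(z)=1/(z+\mu_jb(z))$.

\begin{lem}\label{lem:s}
We have $\|s_j\|_\infty\le C$ and $\|s_j\|_1+\|s_j\|_2^2\le C/\mu_j$. Moreover $s_j(t)\to0$ as $t\to\infty$, and $\int s_j=1/(\mu_jk_\infty)$.
\end{lem}
\begin{proof}
Let $f_\mu(t)=\mu k_0e^{-\mu k_0t}$ and $f_\infty=\delta_0$. In the algebra $\mathbb C\delta_0\oplus L^1(\R_+)$, the element $k_0\delta_0+f_\mu*k_1$ depends continuously on $\mu\in[\mu_1,\infty]$. Its transform $\hat f_\mu(z)(z/\mu+b(z))$ has no zero in $\re z\ge0$. By the Paley--Wiener theorem \cite[Chapter 2]{GLS} it has an inverse $\zeta_\mu$, whose norm is bounded in $\mu$ by compactness. The claims follow from $s_j=\mu_j^{-1}f_{\mu_j}*\zeta_{\mu_j}$.
\end{proof}

In particular, the function
\[
\kappa(t)^2=\sum_j\lambda_j\Big[\int_t^\infty s_j^2+\Big(\int_t^\infty|s_j|\Big)^2\Big]
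\]
is finite and decreases to $0$. The sign of the kernel enters through the next lemma.

\begin{lem}\label{lem:w}
Assume Hypothesis \ref{hp:reg}, and put $w(r)=1+\int_0^{1/r}t|k_1(t)|\dd t$. There is $\theta\in(0,1)$ such that, for $0<u\le1$, $r>0$ and $\re z>0$,
\begin{equation}\label{eq:w}
w(ur)\le Cu^{-\theta}w(r),\qquad |b'(z)|\le Cw(|z|),\qquad \re b'(z)\le C-c\,w(|z|).
\end{equation}
For distinct $z,z'$ in the closed right half-plane,
\begin{equation}\label{eq:diff}
|b(z)-b(z')|+|\hat s_j(z)-\hat s_j(z')|\le C|z-z'|\,w(|z|+|z'|).
\end{equation}
\end{lem}
\begin{proof}
If the first moment is finite, then $w$ and $b'$ are bounded and \eqref{eq:w} is clear. Otherwise we use the theorems of Karamata and Potter \cite[Section 1.5]{BGT}. The function $w$ is regularly varying at $0$ with index $\alpha-2>-1$, which gives the first bound.

By Remark \ref{rem:b}, $|b'(z)|\le C/|z|$, so it suffices to let $x=1/|z|\to\infty$. For $A\ge1$, integration by parts gives
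\[
\Big|\int_{Ax}^\infty tk_1(t)e^{-zt}\dd t\Big|\le2x\big(Axk_1(Ax)+\rho(Ax)\big)\le CAx^2k_1(Ax).
\]
If $\alpha=2$, take $A=1$ and use $|e^{-zt}-1|\le t/x$ on $(0,x)$. This yields $-b'(z)=\int_0^xtk_1+O(x^2k_1(x))$, and the error is $o(w(|z|))$.

If $\alpha<2$, then $uk_1(xu)/k_1(x)\to u^{1-\alpha}$ in $L^1(0,A)$, while the tail above is $O(A^{1-\alpha})\,x^2k_1(x)$. Hence, uniformly in $\arg z$,
\[
-b'(z)=x^2k_1(x)\big(c_\alpha(xz)^{\alpha-2}+o(1)\big),\qquad c_\alpha>0 .
\]
Since $\re(xz)^{\alpha-2}\ge\cos((2-\alpha)\pi/2)>0$ and $x^2k_1(x)\sim(2-\alpha)w(|z|)$, we obtain \eqref{eq:w}.

Next, $|\hat s_j'(z)|=|\hat s_j|^2|1+\mu_jb'|\le Cw(|z|)$. On the segment from $z$ to $z'$ we have $|(1-u)z+uz'|\ge|u-u_0|(|z|+|z'|)$ for some $u_0\in[0,1]$. Integrating the derivatives along it gives \eqref{eq:diff}.
\end{proof}

\subsection{The abstract setting}
As in \cite{CM} we use the weak formulation. An admissible control on $[0,T]$ consists of a filtered probability space, a cylindrical Wiener process $W$, and a progressive process $\gamma$ with $\E\int_0^T|\gamma|^2<\infty$. Its \emph{input} is $U=\Gamma+W$, where $\Gamma=\int_0^\cdot\gamma$. The mild solution of \eqref{eq:state} is
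\[
v^T_j(t)=\xi_j(t)+\sqrt{\lambda_j}\int_0^ts_j(t-r)\dd U_j(r),\qquad \xi_j=s_j\,v_{0,j}(0)-\mu_js_j*F_j,
\]
where $F(t)=\int_0^\infty k_1(t+r)v_0(-r)\dd r$. Since $F(t)\to0$, Lemma \ref{lem:s} gives $\int_0^T|\xi|^2=o(T)$. We write $g^T=\nabla\ell(v^T)$. A family of controls is \emph{asymptotically optimal} if its cost is $V_T(v_0)+o(T)$ as $T\to\infty$.

Let $\Omega$ be the Polish space of pairs $(\Gamma,W)$ of sequences of continuous functions on $\R$ vanishing at $0$. Let $\Theta_t$ be the shift of increments and $\cI$ its invariant $\sigma$-field. Let $\cF_t$ be generated by the increments before $t$. We denote by $\cP_M$ the set of laws on $\Omega$ with the following properties:
\begin{itemize}
\item for every $t$, $W(t+\cdot)-W(t)$ is a cylindrical Wiener process independent of $\cF_t$;
\item $\Gamma$ is locally absolutely continuous, and its left derivative $\gamma$ satisfies $\E\int_I|\gamma|^2\le M|I|$ for every interval $I$.
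\end{itemize}
This set is convex and weakly compact. On it, $U_j(\psi)=\int\psi\dd U_j$ is defined for $\psi\in L^1\cap L^2(\R)$, and
\begin{equation}\label{eq:U}
(\E U_j(\psi)^2)^{1/2}\le\|\psi\|_2+\sqrt M\|\psi\|_1 .
\end{equation}
We put $v_j(t)=\sqrt{\lambda_j}\,U_j(s_j(t-\cdot))$ and $g=\nabla\ell(v)$. By \eqref{eq:U}, the input before time $t-r$ contributes at most $C\kappa(r)$ to $v(t)$ in $L^2$.

By \eqref{eq:U} we may also truncate the modes and replace the kernels by functions in $C_c^1$. Thus $U_j(\psi)$, $v(t)$, $g(t)$ and the integrals of $v$ and $g$ against $L^1$ weights are $L^2$-limits of continuous functions on $\Omega$, uniformly on $\cP_M$. Their joint laws therefore depend continuously on the element of $\cP_M$.

\begin{defn}
A \emph{regime} is a shift-invariant law $\nu$ belonging to some $\cP_M$. Its cost is $J(\nu)=\E_\nu[\ell(v(0))+\frac12|\gamma(0)|^2]$. It is \emph{optimal} if $J(\nu)=\Lambda:=\inf J$.
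\end{defn}

Given a control on $[0,T]$, we extend it to $\R$ by $\gamma=0$ and independent noise. Its \emph{averaged law} $\nu_T$ is the law of $\Theta_t(\Gamma,W)$, with $t$ uniform in $[0,T]$.

\begin{lem}\label{lem:av}
Optimal regimes exist, and $V_T(v_0)/T\to\Lambda$. Asymptotically optimal controls have the following properties.
\begin{enumerate}
\item $\E\int_0^T|v^T-v|\dd t=o(T)$. For large $T$ the laws $\nu_T$ lie in a fixed $\cP_M$, and their limit points are optimal regimes.
\item Let $X$ be $\Gamma_j(1)$ or a Lipschitz function of $v(0)$ with values in $\R$ or $H$. If $\E_\nu[X|\cI]$ is the same constant $\bar X$ for all optimal $\nu$, then $T^{-1}\int_0^TX\circ\Theta_t\dd t\to\bar X$ in $L^1$.
\end{enumerate}
\end{lem}
\begin{proof}
The difference $v^T-v$ is due to the history and to the input before time $0$, so $\E|v^T(t)-v(t)|\le|\xi(t)|+C\kappa(t)$. This also holds for a regime restricted to $[0,T]$. Hence $\limsup V_T/T\le\Lambda$.

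We have $\E\int_0^T|v^T|^2\le C(T+\E\int_0^T|\gamma|^2)$ for $T\ge1$, and $\ell$ has linear growth. So a cost at most $CT$ forces $\E\int_0^T|\gamma|^2\le MT$, and then $\nu_T\in\cP_M$. Any limit point $\nu$ is shift-invariant. By lower semicontinuity, $J(\nu)$ is at most the lower limit of $J_T/T$ along the same sequence. This proves everything except the last assertion.

For that assertion, pass to a sequence with $\nu_T\to\nu$. For fixed $r$,
\[
\E\Big|\frac1T\int_0^TX\circ\Theta_t\dd t-\bar X\Big|\le\E_{\nu_T}\Big|\frac1r\int_0^rX\circ\Theta_t\dd t-\bar X\Big|+C\sqrt{r/T}.
\]
Let $T\to\infty$, then $r\to\infty$, and apply the ergodic theorem.
\end{proof}

Under a regime, backward ergodic averages show that $\cI\subset\cF_t$ for all $t$, up to null sets. Since $J$ is affine, \emph{an optimal regime conditioned on an invariant event is again an optimal regime}. Mixtures of two optimal regimes are also optimal.

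We may perturb $\gamma_j(t)$ by $\ep Z\circ\Theta_t$, with $Z$ bounded and $\cF_0$-measurable. Differentiating in $\ep$ shows that an optimal regime satisfies
\begin{equation}\label{eq:foc}
\gamma_j(t)=-\sqrt{\lambda_j}\,\E\Big[\int_0^\infty s_j(r)g_j(t+r)\dd r\,\Big|\,\cF_t\Big].
\end{equation}
The same formula, with $g^T1_{[0,T]}$ in place of $g$, holds for an optimal control on $[0,T]$. In both cases
\begin{equation}\label{eq:bdd}
|\gamma_j(t)|\le C\sqrt{\lambda_j}/\mu_j .
\end{equation}

\subsection{The entropy formulation}
Let $\Ent$ denote relative entropy with respect to cylindrical Wiener measure. The input of an admissible control satisfies
\begin{equation}\label{eq:ent}
\Ent({\rm Law}\,U)\le\frac12\E\int_0^T|\gamma|^2 .
\end{equation}
Conversely, by martingale representation and Girsanov's theorem, every law of finite entropy that is equivalent to Wiener measure is the input law of a control attaining equality; see \cite{Fo,BD}.

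Let $\cA$ be a bounded functional of the input. By the Gibbs variational principle, the minimum of $J_T+\E\cA$ equals the minimum of $\Ent+\E[\int_0^T\ell(v^T)+\cA]$ over all input laws. It is attained at the law with density proportional to $\exp(-\int_0^T\ell(v^T)\dd t-\cA)$.

Fix $j$ and $\psi\in L^2(0,T)$, and let $D$ be the derivative along $U_j\mapsto U_j+h\int_0^\cdot\psi$. Suppose that $D\cA$ and $D^2\cA$ are bounded. Under the minimizing law, integration by parts in the Gaussian coordinate $U_j(\psi)$ gives
\begin{equation}\label{eq:ibp}
\E[ZN]=\E[DZ],\qquad N=U_j(\psi)+\sqrt{\lambda_j}\int_0^Tg_j^T(t)(s_j*\psi)(t)\dd t+D\cA,
\end{equation}
for every square-integrable $Z$ that is Lipschitz in this direction.

\section{The restarted control}\label{sec:restart}

\subsection{Construction}
Let $\nu$ be a regime. Let $\Pi$ be a Poisson process on $\R$, or a lattice with a uniformly distributed origin. On each interval between consecutive points of $\Pi$, use the increments of a new independent copy of $(\Gamma,W)$ with law $\nu$. The result is a regime $\nu^\Pi$ with the same control cost.

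Let $-\tau$ be the last point of $\Pi$ before $0$, and put $\phi_j(t)=\mathbb P(\tau<t)s_j(t)$. Let $U$, $v$, $g$ belong to the copy in use at time $0$, and let $\tilde U$ be the restarted input. The restarted state at time $0$ is $v(0)+\delta$, where
\[
\delta_j=\sqrt{\lambda_j}\,(\tilde U_j-U_j)(\check s_j1_{(-\infty,-\tau)}).
\]
Given $\Pi$, the two terms have the same mean, and the first is independent of that copy. Taylor's formula therefore gives
\begin{equation}\label{eq:restart}
J(\nu^\Pi)-J(\nu)\le-\sum_j\sqrt{\lambda_j}\,\Cov_\nu\big(g_j(0),U_j(\check\phi_j)\big)+\frac L2\E|\delta|^2 .
\end{equation}

\subsection{Balanced regimes}
For $\psi\in L^1\cap L^2(\R)$ put
\[
N_j(\psi)=U_j(\psi)+\sqrt{\lambda_j}\int_\R g_j(t)(s_j*\psi)(t)\dd t,
\]
and let $K=1+L\sup_j\lambda_j\|s_j\|_1^2$. We call a regime \emph{balanced} if, for all $j$ and $\psi$,
\begin{equation}\label{eq:bal}
\begin{gathered}
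\E N_j(\psi)=0,\qquad \E N_j(\psi)^2\le K\|\psi\|_2^2,\\
|\E[g_j(0)N_j(\psi)]|\le L\sqrt{\lambda_j}\,|(s_j*\psi)(0)| .
\end{gathered}
\end{equation}
A mixture of two balanced regimes is balanced.

\begin{lem}\label{lem:two}
Suppose that two optimal regimes have different input laws. Then there are balanced optimal regimes $\nu^+,\nu^-$ with the following property. For every $\eta>0$ there are $r>0$ and an event $B$, determined by $U|_{[0,r]}$, such that $\nu^+(B)\ge1-\eta$ and $\nu^-(B)\le\eta$.
\end{lem}
\begin{proof}
The two regimes give different means to some $\Phi=\varphi(U_{j_1}(\psi_1),\dots,U_{j_n}(\psi_n))$, with $\varphi\in C_b^2$ and $\psi_i\in C_c^1(0,r_0)$. For $|\ep|\le1$ and zero history, minimize $J_T+\E\cA$ with $\cA=-\ep\int_0^{T-r_0}\Phi\circ\Theta_t\dd t$.

As in Lemma \ref{lem:av}, the averaged laws lie in a fixed $\cP_M$, and a limit point $\nu^\ep$ minimizes $J-\ep\E\Phi$ among regimes. Let $\nu^\pm$ be limit points of $\nu^\ep$ as $\ep\to0^\pm$. They are optimal. Since $J(\nu^\ep)\ge\Lambda$, we have $\ep\E_{\nu^\ep}\Phi\ge\ep\E_\nu\Phi$ for every optimal $\nu$. Thus $\nu^+$ maximizes and $\nu^-$ minimizes $\E\Phi$ among optimal regimes.

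Conditioning on invariant events now shows that $\E_{\nu^\pm}[\Phi|\cI]$ are two different constants. The ergodic theorem provides $B$.

It remains to prove \eqref{eq:bal}. By density we may take $\psi$ with compact support. By a diagonal argument, $\nu^\pm$ is a limit of averaged laws with $T\to\infty$ and $\ep\to0$. Apply \eqref{eq:ibp} to $\psi(\cdot-t)$, for those $t\in[0,T]$ for which it is supported in $[0,T]$. We have $|D\cA|\le C|\ep|\|\psi\|_1$ and $|D^2\cA|\le C|\ep|\|\psi\|_2^2$. Taking $Z=1$, $Z=N$ and $Z=g_j^T(t)$ gives
\[
\E N=0,\quad \E N^2\le(K+C|\ep|)\|\psi\|_2^2,\quad |\E[g_j^T(t)N]|\le L\sqrt{\lambda_j}\,|(s_j*\psi)(0)|.
\]
Choose $t$ uniformly among these times. Since $\E\int_0^T|g^T-g|=o(T)$ and $s_j*\psi\in L^1$, the pair $(g_j^T(t),N)$ converges in law to $(g_j(0),N_j(\psi))$ under $\nu^\pm$. The first component is bounded and the second is bounded in $L^2$, so the three relations pass to the limit.
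\end{proof}

\subsection{The cost of a restart}
We now prove the central estimate.

\begin{prop}\label{prop:key}
Assume Hypothesis \ref{hp:reg}. Let $\nu$ be a balanced regime and $\Pi$ a Poisson process of rate $\beta\le1$. Then $J(\nu^\Pi)\le J(\nu)+C\beta$, with $C$ independent of $\beta$.
\end{prop}
\begin{proof}
Here $\phi_j(t)=(1-e^{-\beta t})s_j(t)$. Let $\Sigma_j$ be the spectral measure of the stationary process $g_j-\E g_j$, so that $\sum_j\Sigma_j(\R)\le L^2$. Write $w_\beta(\omega)=w(\beta+|\omega|)$ and $S_j(\omega)=|\hat s_j(i\omega)|^2$.

\emph{Step 1: the first-order term.} By \eqref{eq:bal} with $\psi=\check\phi_j$,
\begin{equation}\label{eq:first}
-\Cov\big(g_j(0),U_j(\check\phi_j)\big)\le\sqrt{\lambda_j}\Big(L\int\phi_js_j+\int m_j\dd\Sigma_j\Big),
\end{equation}
where $m_j(\omega)=\re\big[\hat\phi_j(i\omega)\overline{\hat s_j(i\omega)}\big]$. Since $\hat\phi_j(z)=\hat s_j(z)-\hat s_j(z+\beta)$,
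\[
m_j(\omega)=\beta S_j(\omega)\re\big[\hat s_j(\beta+i\omega)(1+\mu_jd_\beta(\omega))\big],\quad d_\beta(\omega)=\frac1\beta\int_0^\beta b'(x+i\omega)\dd x .
\]
Lemma \ref{lem:w} gives $|d_\beta|\le Cw_\beta$ and $\re d_\beta\le C-cw_\beta$. As $z\to0$, $\mu_j\hat s_j(z)$ tends to the positive number $1/k_\infty$, uniformly in $j$. When $\beta+|\omega|$ stays away from $0$, $w_\beta$ is bounded. Consequently, for all $\omega$,
\begin{equation}\label{eq:m}
m_j\le\beta S_j\,(C-cw_\beta).
\end{equation}
By Plancherel's theorem this also yields
\begin{equation}\label{eq:phis}
0\le\int\phi_js_j=\frac1{2\pi}\int m_j\dd\omega\le C\beta/\mu_j .
\end{equation}

\emph{Step 2: the second-order term.} By \eqref{eq:bal},
\[
\Var U_j(\psi)\le2K\|\psi\|_2^2+2\lambda_j\int S_j(\omega)\Big|\int\psi(t)e^{-i\omega t}\dd t\Big|^2\Sigma_j({\rm d}\omega).
\]
Given $\Pi$, the variable $\delta_j$ is centred and is a sum of independent terms, one for each copy. Hence
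\begin{equation}\label{eq:second}
\E\delta_j^2\le4K\lambda_j\int\phi_js_j+2\lambda_j^2\int S_j\,(n_j+\tilde n_j)\dd\Sigma_j,
\end{equation}
where
\[
n_j(\omega)=\E\Big|\int_\tau^\infty s_j(t)e^{-i\omega t}\dd t\Big|^2,\qquad
\tilde n_j(\omega)=\E\sum_I\Big|\int_Is_j(t)e^{-i\omega t}\dd t\Big|^2,
\]
and $I$ runs over the intervals of $-\Pi$ to the right of $\tau$. We claim that for every $\eta>0$,
\begin{equation}\label{eq:n}
n_j+\tilde n_j\le\beta(\eta w_\beta+C_\eta).
\end{equation}

The function $t\mapsto\int_0^\infty s_j(t+u)e^{-i\omega u}\dd u$ has Laplace transform $(\hat s_j(i\omega)-\hat s_j(z))/(z-i\omega)$. Since $\tau$ is exponential, Plancherel's theorem on the line $z=\beta/2+iy$ and \eqref{eq:diff} give
\begin{align*}
n_j(\omega)&=\frac\beta{2\pi}\int\frac{|\hat s_j(i\omega)-\hat s_j(z)|^2}{|z-i\omega|^2}\dd y\\
&\le C\beta\int\min\big\{w(\beta+|\omega|+|y|)^2,\,|y-\omega|^{-2}\big\}\dd y .
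\end{align*}
For $a>0$, the part $|y|\le a$ of the last integral is at most $2w_\beta(\omega)\int_0^aw$, and the rest is at most $4w(a)$. Since $w$ is integrable at $0$, this proves the claim for $n_j$.

Expanding the squares, we find
\[
n_j(\omega)=\iint s_j(t)s_j(t')\big(1-e^{-\beta\min(t,t')}\big)e^{-i\omega(t-t')}\dd t\dd t' .
\]
The formula for $\tilde n_j$ has the additional factor $e^{-\beta|t-t'|}$. Thus $\tilde n_j(\omega)=\E\,n_j(\omega-\beta\zeta)$, with $\zeta$ a standard Cauchy variable. By \eqref{eq:w}, $w_\beta(\omega-\beta\zeta)\le C(1+|\zeta|)^\theta w_\beta(\omega)$. Since $\theta<1$, this factor is integrable, and \eqref{eq:n} follows.

\emph{Step 3: conclusion.} Insert \eqref{eq:first}--\eqref{eq:n} into \eqref{eq:restart}. As the $\lambda_j$ are bounded,
\[
J(\nu^\Pi)-J(\nu)\le C\beta\sum_j\frac{\lambda_j}{\mu_j}+\beta\sum_j\lambda_j\int S_j\big[C_\eta-(c-C\eta)w_\beta\big]\dd\Sigma_j .
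\]
For small $\eta$ the term containing $w_\beta$ is nonpositive, and the rest is $O(\beta)$.
\end{proof}

\section{Uniqueness and the turnpike property}\label{sec:uniq}

\begin{thm}\label{thm:main}
Assume Hypotheses \ref{hp:k}--\ref{hp:l} and \ref{hp:reg}. Then there is exactly one optimal regime $\nu_*$. It is weakly mixing. Its control is a function of the past input and satisfies \eqref{eq:foc}.

Let $\varphi:H\to\R$ be bounded and Lipschitz, and put $\bar\varphi=\E_{\nu_*}\varphi(v(0))$. For every bounded history and all asymptotically optimal controls,
\[
\frac1T\int_0^T\big|\E\varphi(v^T(t))-\bar\varphi\big|\dd t\to0,\qquad
\E\Big|\frac1T\int_0^T\varphi(v^T(t))\dd t-\bar\varphi\Big|\to0 .
\]
\end{thm}
\begin{proof}
\emph{Step 1: the input law is unique.} Suppose that it is not. Take $\nu^\pm$ from Lemma \ref{lem:two}, and restart the balanced optimal regime $\nu=\frac12(\nu^++\nu^-)$ at rate $\beta$. Each copy carries a fair sign, which records whether it is drawn from $\nu^+$ or $\nu^-$.

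Fix $p>0$ and $\eta<1/4$, and take $r$ and $B$ from the lemma. Let $\beta r<\min(p,1/4)$ and $T=np/\beta$. Let $\sigma_i$ be the sign in use at time $t_i=ip/\beta$, and put $\sigma=(\sigma_0,\dots,\sigma_{n-1})$.

Conditionally on $\sigma$, the restarted control is still admissible. Let $\mathrm I(\sigma;\tilde U)$ be the mutual information of $\sigma$ and $\tilde U|_{[0,T]}$. The chain rule for entropy and \eqref{eq:ent} give
\[
\Ent({\rm Law}\,\tilde U)+\mathrm I(\sigma;\tilde U)=\E\Ent({\rm Law}(\tilde U|\sigma))\le\frac T2\E_\nu|\gamma(0)|^2 .
\]
By the entropy formulation, $V_T(0)\le TJ(\nu^\Pi)-\mathrm I(\sigma;\tilde U)+o(T)$. Lemma \ref{lem:av} and Proposition \ref{prop:key} then imply
\[
\mathrm I(\sigma;\tilde U)\le Cpn+o(n).
\]

On the other hand, $\sigma$ is a Markov chain with flip probability $q=(1-e^{-p})/2$. Its entropy is at least $(n-1)\mathsf h(q)$, where $\mathsf h$ is the binary entropy function. Testing whether $\Theta_{t_i}\tilde U\in B$ recovers $\sigma_i$ with error probability at most $\eta+\beta r$. Fano's inequality gives
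\[
\mathrm I(\sigma;\tilde U)\ge(n-1)\mathsf h(q)-n\,\mathsf h(\eta+\beta r).
\]
Let $n\to\infty$, then $\beta\to0$, then $\eta\to0$. We obtain $\mathsf h(q)\le Cp$ for every $p>0$. This is false for small $p$, because $\mathsf h(q)\sim\frac p2\log\frac1p$.

\emph{Step 2: the regime is unique.} In an optimal regime, let $\hat\gamma(t)$ be the conditional expectation of $\gamma(t)$ given the past increments of $U$. By L\'evy's theorem, $U-\int\hat\gamma$ is a cylindrical Wiener process. This defines a regime with the same input, whose cost is lower by $\frac12\E|\gamma(0)-\hat\gamma(0)|^2$. Hence $\gamma=\hat\gamma$. So $\Gamma$ is the compensator of $U$ in its own filtration, and it is determined by the law of $U$.

Conditioning on invariant events shows that $\nu_*$ is ergodic. The second limit in the statement now follows from Lemma \ref{lem:av}.

\emph{Step 3: doubling.} The arguments so far use only $\mu_j\ge\mu_1>0$ and the stated hypotheses. They therefore apply to two copies of the equation on $H\oplus H$, with cost $\ell(v)+\ell(v')$. The marginals of a regime are regimes, so the optimal cost of this system is $2\Lambda$ and its unique optimal regime is $\nu_*\otimes\nu_*$. This product is thus ergodic, which means that $\nu_*$ is weakly mixing.

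Two independent copies of asymptotically optimal controls are asymptotically optimal for the doubled system. Applying the second limit to $(\varphi-\bar\varphi)\otimes(\varphi-\bar\varphi)$ gives
\[
\frac1T\int_0^T\big(\E\varphi(v^T(t))-\bar\varphi\big)^2\dd t\to0,
\]
and the first limit follows.
\end{proof}

The next result shows that weak mixing cannot in general be improved to mixing of paths in total variation.

\begin{prop}\label{prop:sing}
Assume (P), long memory, and $\lambda_j>0$ for infinitely many $j$. Under any regime and for any $r>0$, the joint law of $v|_{(-\infty,0)}$ and $v|_{(r,\infty)}$ is singular with respect to the product of its marginals.
\end{prop}
\begin{proof}
For $\lambda_j>0$ and $\psi\in C_c^\infty(\R)$, let $X_j(\psi)=\mu_j\lambda_j^{-1/2}\int\psi v_j$. The part of $X_j(\psi)$ due to the control tends to $0$ in $L^2$, because $\E\gamma_j(0)^2\to0$. The parts due to the noise are Gaussian and independent for different $j$. Their covariances converge to the form $\mathcal C(\psi,\psi')$ with spectral density $|b(i\omega)|^{-2}/2\pi$.

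Let $\psi$ and $\psi'$ be supported in $(-\infty,0)$ and $(r,\infty)$. The Ces\`aro means of $X_j(\psi)X_j(\psi')$ converge in probability to $\mathcal C(\psi,\psi')$ under the joint law, and to $0$ under the product law. It is therefore enough to find one such pair with $\mathcal C(\psi,\psi')\ne0$.

If there were none, $|b(i\omega)|^{-2}$ would have a compactly supported Fourier transform, so $|b(i\omega)|^2$ would be smooth. But the latter is the transform of a finite positive measure dominating $k_0k_1(|t|)\dd t$, whose second moment is infinite.
\end{proof}

\section{The mean temperature and the optimal cost}\label{sec:value}

In this section we assume (P), with no regular variation. Put $\phi_j^T(t)=\min(t,T)s_j(t)$, and note that $R(T)=\int\min(t,T)k_1(t)\dd t$. For a constant history $x\in H$, Laplace transforms give
\[
\xi_j(t)=\mu_jk_\infty x_j\int_t^\infty s_j .
\]

\begin{lem}\label{lem:tail}
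Suppose that the memory is long. For $T\ge1$ we have $\|\phi^T_j\|_\infty\le C/\mu_j$ and $\|\phi_j^T\|_1\le CR(T)/\mu_j$. For each $j$, as $T\to\infty$,
\begin{equation}\label{eq:tail}
\Big\|\phi_j^T+\frac{\min(t,T)k_1}{\mu_jk_\infty^2}\Big\|_1=o(R(T)).
\end{equation}
Moreover $\int_0^T(\kappa^2+|\xi|^2)=o(R(T))$ for every constant history.
\end{lem}
\begin{proof}
Put $f_j=\mu_js_j*s_j$ and $h(t)=tk_1(t)$. Differentiating $\hat s_j$ gives
\[
ts_j=s_j*s_j-f_j*h .
\]
Here $h$ is bounded, $\|f_j\|_1\le C/\mu_j$ and $\int f_j=1/(\mu_jk_\infty^2)$. Multiply by the nonincreasing function $\chi(t)=\min(1,T/t)$. For $u\ge0$ we have $\int\chi(t)h(t-u)\dd t\le R(T)$, which gives the two bounds. By Remark \ref{rem:b},
\[
\int\chi(t)|h(t-u)-h(t)|\dd t\le2\min\{R(T),u\|k_1\|_1\}.
\]
Integrating against $|f_j(u)|$ gives \eqref{eq:tail}, because $R(T)\to\infty$.

Finally, $\int_0^T\int_t^\infty s_j^2=\int\phi_j^Ts_j\le CR(T)/\mu_j$ and $\int_0^T(\int_t^\infty|s_j|)^2\le CR(T)/\mu_j^2$. For fixed $j$ both are $o(R(T))$, since $s_j(t)$ and $\int_t^\infty|s_j|$ tend to $0$. Dominated convergence in $j$ completes the proof.
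\end{proof}

The probability densities $\min(t,T)k_1/R(T)$ have total variation $O(1/R(T))$, so the mean ergodic theorem applies to them. Also $\|\phi_j^T\|_2\le C\sqrt{R(T)}/\mu_j$. Hence, for long memory and any regime,
\begin{equation}\label{eq:erg}
\frac{U_j(\check\phi_j^T)}{R(T)}\to-\frac{\bar\gamma_j}{\mu_jk_\infty^2}\quad\text{in }L^2,\qquad \bar\gamma:=\E[\gamma(0)|\cI].
\end{equation}
The left side has $L^2$ norm at most $C/\mu_j$. We may therefore multiply \eqref{eq:erg} by $\sqrt{\lambda_j}\,g_j(0)$, take expectations and sum over $j$.

\begin{thm}\label{thm:mean}
Assume (P) and Hypotheses \ref{hp:k}--\ref{hp:l}. Then $\bar\gamma$, $\bar v=\E[v(0)|\cI]$ and, for $\lambda_j>0$, $\bar g_j=\E[g_j(0)|\cI]$ are deterministic and are the same for all optimal regimes. For all asymptotically optimal controls, $T^{-1}\int_0^Tv^T\dd t\to\bar v$ in $L^1$.
\end{thm}
\begin{proof}
If the memory is not long, the first claim follows from Theorem \ref{thm:main}. Suppose that it is long. By \eqref{eq:foc} and the definition of $v$, an optimal regime satisfies
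\begin{equation}\label{eq:means}
\bar\gamma_j=-\frac{\sqrt{\lambda_j}}{\mu_jk_\infty}\bar g_j,\qquad \bar v_j=\frac{\sqrt{\lambda_j}}{\mu_jk_\infty}\bar\gamma_j .
\end{equation}
Restart it on a lattice of mesh $T$. Then $\phi_j=\phi_j^T/T$, and $T\E|\delta|^2\le C\int_0^T\kappa^2=o(R(T))$. Multiply \eqref{eq:restart} by $T/R(T)$ and use \eqref{eq:erg} and \eqref{eq:means}. In the limit,
\[
0\le\sum_j\frac{\sqrt{\lambda_j}}{\mu_jk_\infty^2}\Cov(\bar g_j,\bar\gamma_j)=-\frac1{k_\infty}\sum_j\Var\bar\gamma_j .
\]
So $\bar\gamma$ is deterministic. Applying this to a mixture of two optimal regimes shows that it does not depend on the regime. The rest follows from \eqref{eq:means} and Lemma \ref{lem:av}.
\end{proof}

To expand the optimal cost, we need the convergence of the means on every long window, including windows near the ends of $[0,T]$.

\begin{lem}\label{lem:window}
Fix a constant history and $j$ with $\lambda_j>0$. Let $\gamma^T$ be optimal on $[0,T]$. Uniformly in $T$ and in the interval $I\subset[0,T]$, as $r=|I|\to\infty$,
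\[
\frac1r\int_I\E\gamma_j^T\dd t\to\bar\gamma_j,\qquad\frac1r\int_I\E g_j^T\dd t\to\bar g_j .
\]
\end{lem}
\begin{proof}
Let $\mathbb M$ be the optimal input law. Let $\mathbb M_I$ and $\mathbb M_{I^c}$ be the laws of its increments inside and outside $I$, so that $\Ent\mathbb M\ge\Ent\mathbb M_I+\Ent\mathbb M_{I^c}$. Form a new input $U'$ by using on $I$ the increments of an independent optimal regime $\nu$. Its entropy is at most $\Ent\mathbb M_{I^c}+\frac r2\E_\nu|\gamma(0)|^2$.

Before $I$ the state is unchanged. By \eqref{eq:bdd}, and since $\kappa$ and $\xi$ tend to $0$, the new state cost on $I$ is $r\E_\nu\ell(v(0))+o(r)$. For the same reason $\E\int_I|v^T-v^I|=o(r)$, where $v^I$ is the state driven by $U$ from zero history at the left end of $I$.

At a time $t$ after $I$, the $i$-th coordinate of the state changes by $\sqrt{\lambda_i}(U_i'-U_i)(\psi_i)$, with $\psi_i=s_i(t-\cdot)1_I$. Formula \eqref{eq:ibp} with $\cA=0$ gives
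\[
|\E[g_i^T(t)U_i(\psi_i)]|\le C\sqrt{\lambda_i}\big(\|\psi_i\|_2^2+\|\psi_i\|_1/\mu_i\big).
\]
The same bound holds for $U'$, by independence and \eqref{eq:bdd}. By Taylor's formula and \eqref{eq:U}, the state cost after $I$ increases by at most
\[
C\sum_i\lambda_i\int_0^\infty\min(t,r)\big(s_i(t)^2+|s_i(t)|/\mu_i\big)\dd t=o(r).
\]

The optimality of $\mathbb M$ now gives $\Ent\mathbb M_I+\E\int_I\ell(v^I)\le\Lambda r+o(r)$. Thus $\mathbb M_I$ is the input law of an asymptotically optimal control with horizon $r$. Since $\E\int_I\gamma_j^T=\E U_j(1_I)$ depends only on $\mathbb M_I$, both limits follow from Theorem \ref{thm:mean} and Lemma \ref{lem:av}.
\end{proof}

\begin{thm}\label{thm:value}
Assume (P), Hypotheses \ref{hp:k}--\ref{hp:l} and $\int_0^\infty tk_1=\infty$. For a constant history $x\in\sqrt Q\,H_0^1(\cO)$,
\[
V_T(x)=\Lambda T+\Big(\frac{\la\bar g,\bar v-x\ra}{k_\infty}+o(1)\Big)\int_0^T\rho(t)\dd t .
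\]
Only modes with $\lambda_j>0$ enter the scalar product. For $x=0$ the coefficient equals $-|\bar\gamma|^2/k_\infty$.
\end{thm}
\begin{proof}
The assumption on $x$ gives $\sum|x_j|<\infty$, and $x_j=0$ whenever $\lambda_j=0$.

\emph{Upper bound.} Use an optimal regime on $[0,T]$. The difference $v^T-v$ is $\xi$ minus the response to the input before time $0$. By Lemma \ref{lem:tail}, $\E\int_0^T|v^T-v|^2=o(R(T))$. Taylor's formula and stationarity give
\[
V_T(x)\le\Lambda T+\sum_j\Big(\mu_jk_\infty x_j\bar g_j\int\phi_j^T-\sqrt{\lambda_j}\,\E[g_j(0)U_j(\check\phi_j^T)]\Big)+o(R(T)).
\]
By \eqref{eq:tail}, \eqref{eq:erg} and \eqref{eq:means}, the sum divided by $R(T)$ tends to $\la\bar g,\bar v-x\ra/k_\infty$.

\emph{Lower bound.} Concatenate independent copies of $\gamma^T$ on the intervals $[nT,(n+1)T)$, $n\in\mathbb Z$, and call the result $\tilde\gamma$. After a uniform shift of the origin this is a regime, so its cost is at least $\Lambda$.

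On $[0,T]$ its state differs from $v^T$ by a process independent of $v^T$. By \eqref{eq:bdd} and Lemma \ref{lem:tail}, the mean square of this process has integral $o(R(T))$. Hence
\[
\Lambda T\le V_T(x)+\sum_j\int_0^T\!\!\int_0^\infty s_j(t+r)\,a_j(t)\,c_j(r)\dd r\dd t+o(R(T)),
\]
where $a_j=\E g_j^T$ and $c_j(r)=\sqrt{\lambda_j}\,\E\tilde\gamma_j(-r)-\mu_jk_\infty x_j$. The $j$-th term is at most $CR(T)(\lambda_j/\mu_j^2+|x_j|)$ in modulus, so we may treat each $j$ with $\lambda_j>0$ separately. By \eqref{eq:tail} we may replace $s_j$ by $-k_1/(\mu_jk_\infty^2)$.

Put $\bar c_j=\mu_jk_\infty(\bar v_j-x_j)$ and fix $\eta>0$. For large $T$, Lemma \ref{lem:window} gives $|\int_0^r(c_j-\bar c_j)|\le\eta r+C_\eta$ for all $r>0$. It gives the same bound for $a_j-\bar g_j$ when $r\le T$. Since $k_1$ and $\rho$ are nonincreasing, integration by parts yields
\begin{align*}
\Big|\int_0^\infty k_1(t+r)(c_j(r)-\bar c_j)\dd r\Big|&\le\eta\rho(t)+C_\eta k_1(t),\\
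\Big|\int_0^T\rho(t)(a_j(t)-\bar g_j)\dd t\Big|&\le\eta R(T)+C_\eta\rho(0).
\end{align*}
So the $j$-th term divided by $R(T)$ tends to $-\bar g_j(\bar v_j-x_j)/k_\infty$, which proves the lower bound. The value of the coefficient at $x=0$ follows from \eqref{eq:means}.
\end{proof}

For example, if $k_1(t)\sim ct^{-\alpha}$ with $1<\alpha<2$ and $\la\bar g,x\ra\neq0$, then $|V_T(x)-V_T(0)|$ grows like $T^{2-\alpha}$. The optimal regime is independent of the history, but the effect of the history on the cost is unbounded.

\section{Kernels of the opposite sign}\label{sec:neg}

We use two classical results.

The first is the pair of Griffiths inequalities \cite[Section VIII.3]{Si}. Consider a probability on $\R^N$ with density proportional to $\exp(\sum_{n<n'}J_{nn'}y_ny_{n'}+\sum_n\Psi_n(y_n))$, where $J_{nn'}\ge0$ and each $\Psi_n$ is even. Let $F,G$ be sums of products of functions of one coordinate, each odd or even, and each nonnegative and nondecreasing on $\R_+$. Then $\E F\ge0$ and $\Cov(F,G)\ge0$, provided the integrals converge. In particular, removing such an $F$ from the exponent lowers $\E G$, as long as the density keeps this form.

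The second is the theorem of Fr\"ohlich and Spencer \cite{FS}. The Ising chain with couplings $J_0|a-a'|^{-2}$ has spontaneous magnetization $m_*>0$ when $J_0$ is large. By convexity of the pressure, the chain on $\{1,\dots,T\}$ then satisfies
\begin{equation}\label{eq:FS}
\lim_{T\to\infty}\frac1T\log\E\, e^{u\sum_a\sigma_a}\ge m_*u,\qquad u>0 .
\end{equation}

\begin{thm}\label{thm:neg}
Assume (N), Hypotheses \ref{hp:k} and \ref{hp:Q}, and $\liminf_{t\to\infty}t^2|k_1(t)|>0$. Fix $j$ with $\lambda_j>0$. There are $\vartheta,m>0$ with the following property. Let $\ell_1$ be even, with a bounded Lipschitz derivative, and suppose that
\[
\ell_1'(y)\le y-\vartheta\tanh y,\qquad y\ge0 .
\]
Then the cost $\ell(v)=\ell_1(\la v,e_j\ra)$ has an optimal regime with $\E v_j(0)\ge m$ and another with $\E v_j(0)\le-m$.
\end{thm}
\begin{proof}
Write $\mu=\mu_j$, $\lambda=\lambda_j$ and $h=-\mu k_1$, so that $h(t)\ge c(1+t)^{-2}$. Let $y$ be the $j$-th mode with zero history and zero control. Let $V_T^\ep$ be the value for zero history and state cost $\ell-\ep\la\cdot,e_j\ra$. By the entropy formulation,
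\[
V_T^\ep=-\log\E\exp\Big(-\int_0^T(\ell_1(y)-\ep y)\dd t\Big).
\]

\emph{Step 1: discretization.} Let $T$ and $q$ be integers, with $q$ large, and put $\eta=1/q$ and $N=qT$. The Euler scheme for $y$ is
\[
y_n=\sum_{i=1}^{n-1}p_iy_{n-i}+\sqrt\lambda\big(W_j(n\eta)-W_j((n-1)\eta)\big),
\]
where
\[
p_i=(1-\eta\mu k_0)1_{\{i=1\}}+\eta\int_{(i-1)\eta}^{i\eta}h .
\]
By Gronwall's lemma it converges uniformly to $y$ and is dominated by $C_T\sup_{[0,T]}|W_j|$. So the discretized expectations converge to those defining $V_T^\ep$.

The $p_i$ are nonnegative and nonincreasing, with sum $1-\eta\mu k_\infty$. Let $P$ be the strictly lower triangular matrix $(p_{n-n'})$, and put
\[
A=(\lambda\eta)^{-1}(I-P)^{\mathsf T}(I-P)+\eta I .
\]
For $i\ge1$,
\[
-A_{n,n+i}=\frac1{\lambda\eta}\Big(p_i-\sum_{l=1}^{N-n-i}p_{l+i}p_l\Big)\ge\frac{\mu k_\infty}\lambda\,p_i\ge\frac{c\eta^2}{(1+i\eta)^2}.
\]
The law of $(y_n)$, weighted by $\exp(-\eta\sum\ell_1(y_n))$, has density proportional to
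\[
\exp\Big(-\frac12\la y,Ay\ra+\eta\sum_n\Psi(y_n)\Big),\qquad \Psi(y)=\frac{y^2}2-\ell_1(y).
\]
The Griffiths inequalities therefore apply to it.

Divide the indices into consecutive blocks $B_1,\dots,B_T$ of length $q$, and put $Y_a=\eta\sum_{n\in B_a}y_n$. Replace $\Psi$ by $\vartheta\log\cosh$, and lower all couplings between $B_a$ and $B_{a'}$ to $c_0\eta^2|a-a'|^{-2}$. Here $c_0>0$ does not depend on $\eta$, $T$ or $\vartheta$. Both changes lower every moment of $\sum_aY_a$. After them, $(Y_a)$ has law proportional to
\begin{equation}\label{eq:blocks}
\exp\Big(c_0\sum_{a<a'}\frac{Y_aY_{a'}}{|a-a'|^2}\Big)\prod_a\pi_a({\rm d}Y_a).
\end{equation}
Here $\pi_a$ is the law of $Y_a$ under the density proportional to $\exp(-\frac12\la y,A_ay\ra+\vartheta\eta\sum\log\cosh y_n)$, and $A_a$ is the diagonal block of $A$. Denote expectation under this block density by $\E_\vartheta$.

\emph{Step 2: one block.} Let $\varphi=\eta A_a^{-1}\mathbf 1$, so that $\varphi_n=\E_0[Y_ay_n]\ge0$. Integrate by parts in the direction $\varphi$, and use the Griffiths inequalities to replace $\E_\vartheta$ by $\E_0$. This gives
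\[
\E_\vartheta Y_a^2=\eta\sum_n\varphi_n+\vartheta\eta\sum_n\varphi_n\E_\vartheta[Y_a\tanh y_n]\ge\vartheta\eta\sum_n\varphi_n^2\,\E_0\cosh^{-2}y_n .
\]
If $u$ is supported in $B_a$, induction on $n$ gives $|u_n|\le\sum_{n'\in B_a}|((I-P)u)_{n'}|$. Hence $u_n^2\le\lambda\la u,Au\ra$. It follows that $\E_0y_n^2\le\lambda$, and so $\E_0\cosh^{-2}y_n\ge c$.

The tent function $u$ on $B_a$ with increments $\pm\eta$ has $\eta\sum u_n\ge c$ and $|(I-P)u|^2\le C\eta$. Therefore
\[
\eta\sum_n\varphi_n=\E_0Y_a^2\ge\frac{(\eta\sum u_n)^2}{\la u,Au\ra}\ge c .
\]
By the Cauchy--Schwarz inequality, $\E_\vartheta Y_a^2\ge2\zeta^2$, where $\zeta=\sqrt{c_1\vartheta}$ and $c_1$ does not depend on $\eta$, $a$, $T$ or $\vartheta$.

\emph{Step 3: comparison with the Ising chain.} We follow the method of Wells \cite{MSW}. Let $Y$ have law $\pi_a$, and let $\sigma$ be an independent fair sign. We claim that
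\[
\E[(Y+\zeta\sigma)^i(Y-\zeta\sigma)^l]\ge0\qquad\text{for all integers }i,l\ge0 .
\]
By symmetry, only the case of odd $i\ge l$ needs proof. The function $f(y)=\E(y+\zeta\sigma)^{i-l}$ is then even, nonnegative and nondecreasing in $|y|$. By Jensen's inequality, the expectation is at least
\[
f(\zeta)\,\E(Y^2-\zeta^2)^l\ge f(\zeta)\big[(\E Y^2-\zeta^2)^l-\zeta^{2l}\big]\ge0 .
\]

Now take the product of \eqref{eq:blocks} and the Ising chain with $J_0=c_0\zeta^2$. In the variables $Y_a\pm\zeta\sigma_a$, both the joint exponent and $(\sum Y_a)^n-(\zeta\sum\sigma_a)^n$ are polynomials with nonnegative coefficients. We may expand the exponential, since the block weights times $\exp(c_0\sum|Y_aY_{a'}|/|a-a'|^2)$ are bounded by $\exp(-\frac12\la|y|,A|y|\ra+C\sum|y_n|)$. By the claim, every term is nonnegative. So the moments of $\sum Y_a$ dominate those of $\zeta\sum\sigma_a$.

\emph{Step 4: conclusion.} Choose $\vartheta$ so large that \eqref{eq:FS} holds, and put $m=\zeta m_*$. Let $\eta\to0$ and then $T\to\infty$. For $\ep>0$ we obtain
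\[
\lim_{T\to\infty}(V_T^0-V_T^\ep)/T\ge m\ep .
\]
An optimal regime $\nu^\ep$ for the perturbed cost thus satisfies $J(\nu^\ep)-\ep\E v_j(0)\le\Lambda-m\ep$. Since $J(\nu^\ep)\ge\Lambda$, it has $\E v_j(0)\ge m$. By \eqref{eq:bdd}, these regimes lie in a fixed $\cP_M$ for $\ep\le1$. Any limit point as $\ep\downarrow0$ is optimal for $\ell$ and has $\E v_j(0)\ge m$. Its image under $(\Gamma,W)\mapsto(-\Gamma,-W)$ is the second regime.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:neg} give the classification announced in the introduction.

\begin{cor}\label{cor:iff}
Assume Hypotheses \ref{hp:k} and \ref{hp:Q}, and let $k_1(t)\sim ct^{-\alpha}$ as $t\to\infty$, with $c\ne0$ and $\alpha>1$. The optimal regime is unique for every cost satisfying Hypothesis \ref{hp:l} if and only if $c>0$ or $\alpha>2$.
\end{cor}

\end{document}
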